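# Integer Quadratic Programming with Few Quadratic Variables and Bounded Treedepth

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ganian, Knop, and Ordyniak (2019) proved that Integer Quadratic Programming is fixed-parameter tractable parameterized by the primal treedepth, the number of variables in the objective, and the largest coefficient, right-hand sides included. Their parameter dependence is non-elementary.

We take as parameters the primal treedepth, the largest coefficient in the constraint matrix and the quadratic terms, and the number of variables in quadratic terms. One further parameter then suffices for fixed-parameter tractability: either the number of other variables in the objective, or the number of distinct right-hand sides. The dependence is a tower of three exponentials. With neither further parameter the problem is W[1]-hard, but it remains polynomial for fixed parameter values, even with arbitrary quadratic coefficients.

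We also answer both open questions of Eiben et al. In particular, the problem is NP-hard for coefficients in $\{-1,0,1\}$ and mixed primal treedepth three.

## Introduction

Integer Quadratic Programming (IQP) asks for the maximum of a quadratic polynomial over the integer points of a polyhedron. It contains Integer Linear Programming (ILP). Its objective need not be convex or concave, which puts it outside the reach of most methods for ILP.

The case of few variables is now well understood. Lokshtanov (2015) gave a fixed-parameter algorithm in the number $n$ of variables and the largest entry $\ell$ of the constraint and quadratic matrices. Ari and Hildebrand (2026a) obtained the parameter dependence $(n\ell)^{O(n^2)}$. With arbitrary coefficients, IQP is polynomial for fixed $n$ (Ari and Hildebrand 2026b; see also Del Pia 2026) and W[1]-hard parameterized by $n$ (Herrmann 2026). Del Pia (2026) allows many additional variables in a two-stage structure, provided they are continuous.

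Less is known for many integer variables. Algorithms for block-structured programs minimize separable convex functions (Eisenbrand et al. 2019; Ligthart 2026; Koutecký, Lassota, and Ligthart 2026) or maximize convex functions of a few linear forms (De Loera et al. 2009). For general indefinite objectives and bounded primal treedepth, the strongest result we know is Theorem 5 of Eiben et al. (2019). It prunes the instance until few variables remain. This requires small right-hand sides **and** an objective that mentions few variables, and its cost is non-elementary.

**Our Results.** We show that either of these two requirements can be removed. Throughout the paper:

- $a$ is the largest absolute entry of the constraint matrix, and $d$ is its primal treedepth;
- $k$ is the number of variables in quadratic terms, and $L$ is the largest absolute coefficient of such a term;
- $s$ is the number of other variables in the objective;
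- $t$ is the number of distinct right-hand sides, whose magnitudes are unrestricted.

The parameters of Eiben et al. bound all six quantities. Table 1 gives an overview.

**Setting 1: Bounded Coefficients.** Our main result, Theorem 8, is a fixed-parameter algorithm for the parameters $a,d,k,L$ and $\min(s,t)$, with elementary dependence. It rests on a reduction from IQP to ILP for matrices whose Graver basis has small entries. The reduction also gives fixed-parameter algorithms for totally unimodular matrices when $k,L,s$ are small, and for small dual treedepth when the coefficients are small and the quadratic part has low rank.

**Setting 2: Arbitrary Objective Coefficients.** For fixed $a,d,k$, we solve IQP in polynomial time with no other restriction.

**Setting 3: Hybrid Restrictions.** The hybrid algorithm of Eiben et al. needs connected groups of large-domain variables to have bounded size. We only need each group to have bounded treedepth and few objective variables.

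Eiben et al. close with two questions. The first is whether mixed primal treedepth and the largest coefficient suffice for fixed-parameter tractability. They do not, unless P = NP (Theorem 6). The second asks for the complexity of IQP and ILP when their hybrid bound replaces the largest coefficient. Here IQP is NP-hard for constant parameter values, while ILP is in XP and W[1]-hard (Theorem 19).

| Parameters besides $a$ and $d$ | Complexity | Theorem |
|---|---|---|
| $k,L,s$ | FPT | 8 |
| $k,L,t$ | FPT | 8 |
| $k,L$ | XP, W[1]-hard | 8, 7 |
| $k$ | XP | 16 |
| $L$, $t$, mixed primal treedepth | NP-hard for constant values | 6 |

*Table 1: IQP with small matrix entries and small primal treedepth.*

Several ingredients come from earlier work. Bounding the gradient at an optimum that can move both ways along a line is the idea of Lokshtanov (2015), sharpened by Ari and Hildebrand (2026a). Counting vertices of a projection through Graver directions follows De Loera et al. (2009). Our use of the Steinitz lemma with the pigeonhole principle follows Eisenbrand and Weismantel (2018) and Klein (2022). The new step is to apply the gradient argument to the value function of an ILP, which is not concave and whose domain has holes (Lemmas 10 and 11).

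## Preliminaries

### Integer Quadratic Programming

An instance $\mathbf I$ has the form
$$\max\{\,q(x)+c\cdot y \;:\; Az\le b,\ z=(x,y)\in\mathbb Z^n\,\}.$$
Here $x\in\mathbb Z^k$ lists the *quadratic variables*, those occurring in a term of degree two, and $q$ is a quadratic polynomial. All data are integers in binary, and $|\mathbf I|$ is the encoding length. Thus $s$ counts the nonzero entries of $c$, and $t$ counts the distinct entries of $b$. We take $a,L,t\ge1$. In the algorithms we also assume $k\ge 1$, since $k=0$ is ILP.

A *solution* is an integer vector $z$ with $Az\le b$. To *solve* $\mathbf I$ is to return an optimal solution or to report infeasibility or unboundedness.

**Example 1.** *Maximize $x_1x_2-\sum_i c_iy_i$ subject to $x_1+x_2-2y_i\le b_i$ for $i=1,\dots,m$. Then $a=2$, $d=3$, $k=2$ and $L=1$. Theorem 8 gives a fixed-parameter algorithm if few $c_i$ are nonzero, and also if the $b_i$ take few distinct values.*

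Norms and distances are in $\ell_\infty$ unless stated otherwise. We use standard polyhedral facts freely (Schrijver 1986). In particular, the integer hull of a rational polyhedron is a polyhedron with generators of polynomial size, and if nonempty it has the same recession cone.

**Proposition 2** (Del Pia, Dey, and Molinaro 2017)**.** *If $\mathbf I$ has a solution of value at least $v\in\mathbb Z$, then it has such a solution of size at most a fixed polynomial in $|\mathbf I|+\log(|v|+2)$.*

### Parameterized Complexity

A problem with parameter $\kappa$ is *fixed-parameter tractable* (FPT) if it can be solved in time $f(\kappa)|\mathbf I|^{O(1)}$ with $f$ computable. It is in XP if it is polynomial for each fixed $\kappa$. A W[1]-hard problem is not FPT unless FPT = W[1]. We need the following result only for Theorem 16.

**Proposition 3** (Ari and Hildebrand 2026b for polytopes; see Del Pia 2026, Proposition 6, for the general form)**.** *For each fixed number of variables, IQP with rational data can be solved in polynomial time.*

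### Structural Parameters

The *primal graph* joins two variables if they share a constraint. The *mixed primal graph* also joins them if their product occurs in the objective. A graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest with at most $d$ levels so that every edge joins a vertex to an ancestor. An optimal forest can be found in time $2^{O(d^2)}$ times a polynomial (Reidl et al. 2014).

Write $w\sqsubseteq w'$ if each entry of $(w,Aw)$ lies between $0$ and the corresponding entry of $(w',Aw')$. A *step* of $A$ is a $\sqsubseteq$-minimal nonzero integer vector. Steps correspond to the elements of the Graver basis of $(A\mid I)$. Let $g(A)$ be the largest norm of a step. Adding bounds on single variables does not change the steps.

By induction on $\|w\|_1$, every integer vector $w$ is a sum of steps $\zeta\sqsubseteq w$. Hence:

> $(*)$ For solutions $z,z'$, the difference $z'-z$ is a sum of steps such that $z$ plus any subsum is a solution.

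An *ILP oracle* for $A$ solves ILPs with matrix $A$, any right-hand side and objective, and any additional bounds on single variables.

**Proposition 4** (Koutecký, Levin, and Onn 2018; Cslovjecsek et al. 2021; Klein and Reuter 2022)**.** *There is a computable $G=G(a,d)\le 2^{(2a)^{(d+1)^{O(d)}}}$ such that the following hold for every $A$ with absolute entries at most $a$ and primal treedepth at most $d$.*

1. *$g(A)\le G$.*
2. *An ILP oracle for $A$ can be implemented in time $G$ times a polynomial.*
3. *If an ILP with matrix $A$ is feasible, then every optimum of its linear relaxation is within distance $G$ of an integer optimum.*

These results are usually stated for equations in nonnegative variables. Passing to that form raises the treedepth to at most $2d+1$. We may assume $G\ge(2a)^{d2^d}$.

Finally, the Steinitz lemma says that vectors in $\mathbb R^k$ of norm at most $1$ and sum zero can be ordered so that all prefix sums have norm at most $k$ (Grinberg and Sevast'yanov 1980). Applying it to the vectors $h_i-\sigma/m$ gives the following form.

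**Proposition 5.** *Vectors $h_1,\dots,h_m\in[-g,g]^k$ with sum $\sigma$ can be ordered so that, for every $\theta\in[0,1]$, the sum of the first $\lfloor\theta m\rfloor$ is within distance $3kg$ of $\theta\sigma$.*

## IQP Lower Bounds

We first show that $k$ cannot be replaced by the treedepth of the mixed primal graph. As in Ganian and Ordyniak (2018), we store a coloring in the residues of one integer. Here the objective tests the residues.

**Theorem 6.** IQP *is NP-hard even if all coefficients lie in $\{-1,0,1\}$, all right-hand sides are $0$, and the mixed primal graph has treedepth at most $3$.*

*Proof.* For integers $m\ge3$ and $j$, let
$$P_m(j)=\max_{z\in\mathbb Z}\,(j-mz)(m-j+mz).$$
Then $P_m(j)=r(m-r)$, where $r=j\bmod m$. Writing $[m\mid j]$ for the indicator of divisibility, we get
$$P_m(j-1)+P_m(j+1)-2P_m(j)=2m[m\mid j]-2 .$$
The sum $\sum_{i=0}^{m-1}P_m(j+i)$ does not depend on $j$. Adding it twice shows that, up to a known additive constant,
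$$2m[m\mid j]=P_m(j-1)+P_m(j+1)+2\sum_{i=1}^{m-1}P_m(j+i).\tag{1}$$

Take an instance of 3-COLORING without isolated vertices, and assign the first odd primes $p_v$ to its vertices. For each edge $uv$, let $Y_{uv}$ consist of the six residues modulo $p_up_v$ whose remainders modulo $p_u$ and $p_v$ are distinct elements of $\{0,1,2\}$. Put
$$F(x)=\sum_{uv}\ \sum_{r\in Y_{uv}}2p_up_v\,[\,p_up_v\mid x-r\,].$$
At most one indicator per edge is nonzero. By the Chinese remainder theorem, $F$ reaches $\sum_{uv}2p_up_v$ exactly when the graph is 3-colorable.

By (1), $F(x)$ is, up to a known constant, the maximum of a sum of polynomially many products $(x-r-mz)(m-x+r+mz)$, each with its own variable $z$. All numbers are polynomially bounded. We can therefore expand each product, apart from a constant, into polynomially many monomials $\pm x^2,\pm xz,\pm z^2,\pm x,\pm z$, with repetitions.

In each monomial, replace one factor $w$ by a fresh variable $y$, and add the constraints $y-w\le0$ and $w-y\le0$. The monomials are now distinct, and the optimum is unchanged. Each fresh variable is adjacent at most to $x$ and to the variable $z$ of its product. Deleting $x$ thus leaves a forest of stars. □

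Next, the parameter $\min(s,t)$ cannot be dropped. The proof adapts the parabola chords of Herrmann (2026) and Ari and Hildebrand (2026a), placing the large numbers in linear terms and right-hand sides.

**Theorem 7.** IQP *is W[1]-hard parameterized by $k+L$, even if $a=1$ and $d\le2$.*

*Proof.* For a set of integers $\beta_1<\dots<\beta_p$ with $p\ge2$, we build a gadget. It has a variable $x\in[\beta_1,\beta_p]$ and, for $1<j<p$, variables $y_j$ with $y_j\ge0$ and $y_j\ge x-\beta_j$. Its objective is
$$(x-\beta_1)(x-\beta_2)-\sum_{1<j<p}(\beta_{j+1}-\beta_{j-1})\,y_j .$$
For $x\in[\beta_i,\beta_{i+1}]$ and the best choice of the $y_j$, this telescopes to $(x-\beta_i)(x-\beta_{i+1})$. So the value is at most $0$, and $0$ is attainable exactly when $x$ belongs to the set.

Consider an instance of $\kappa$-CLIQUE on vertices $1,\dots,m$, with $\kappa\ge2$ and at least two edges. Let $\sigma_v=v+2mv^2$. The sum $\sigma_u+\sigma_v$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$.

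Create gadgets with variables $x_1,\dots,x_\kappa$ for the set of all $\sigma_v$. For $i<j$, create a gadget with variable $x_{ij}$ for the set $\{\sigma_u+\sigma_v: uv\text{ is an edge}\}$. Add the gadget objectives and subtract $\sum_{i<j}(x_{ij}-x_i-x_j)^2$. The optimum is $0$ exactly when there is a $\kappa$-clique. We have $k\le\kappa^2$ and $L\le\kappa$, and the primal graph is a forest of stars. □

## Bounded Coefficients

We now state the main result, with $G=G(a,d)$ as in Proposition 4.

**Theorem 8.** IQP *can be solved in time*
$$(kLG)^{O(k^2)}\cdot\min\{G^{O(ks)},\ t^{k2^d}\}\cdot|\mathbf I|^{O(1)}.$$
*In particular, it is fixed-parameter tractable parameterized by $a,d,k,L$ and $\min(s,t)$.*

Theorems 6 and 7 show that $k$ and $\min(s,t)$ are needed. Already for ILP feasibility, $a$ cannot be dropped and treedepth cannot be weakened to treewidth (Ganian and Ordyniak 2018). Under the Exponential Time Hypothesis, ILP also needs a triple-exponential dependence on $d$ (Hunkenschröder et al. 2024).

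The proof has three parts:

1. We replace the linear variables by a value function and cover its domain by polyhedral cells.
2. We show that some optimum is determined by a vertex of a cell and a few small integers.
3. We bound the number of these vertices.

Until Lemma 14, the matrix $A$ is arbitrary and we are given an integer $g\ge g(A)$. Set
$$H=\{-g,\dots,g\}^k,\qquad \Delta=(kg)^k,\qquad R=(12k^2g+1)^k .$$
The number $\Delta$ bounds all determinants of order at most $k$ with entries in $[-g,g]$.

A *boxed version* of $\mathbf I$ is obtained by negating some quadratic variables and then adding $0\le x_i\le B$ for all $i$, with one common $B\in\mathbb N\cup\{\infty\}$. The $2^k$ versions with $B=\infty$ cover all solutions of $\mathbf I$. For a boxed version, define
$$\Phi(x)=\sup\{c\cdot y:(x,y)\text{ is a solution}\}\qquad(x\in\mathbb Z^k),$$
and call $x$ *feasible* if $\Phi(x)>-\infty$.

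If some $y'$ satisfies $A(0,y')\le0$ and $c\cdot y'>0$, then $\Phi=\infty$ at every feasible point. Otherwise $\Phi<\infty$ everywhere. Two oracle calls therefore detect whether the version is infeasible or has $\Phi=\infty$ somewhere. From now on we only consider versions where neither happens.

Let
$$K=\operatorname{conv}\{(x,\tau)\in\mathbb Z^k\times\mathbb R:\tau\le\Phi(x)\}.$$
Call $(x,c\cdot y)$ the *image* of $(x,y)$. Then $K$ is the image of the integer hull plus the downward ray, so it is a polyhedron. It is pointed, since $x\ge0$ and $K$ contains no upward vertical ray. Its vertices have the form $(u,\Phi(u))$, and we call such points $u$ *corners*.

Suppose that $\psi(x)=\Phi(x)-\gamma\cdot x$ attains its maximum for some $\gamma\in\mathbb Q^k$. Let $S$ be the set of maximizers, and call $C=\operatorname{conv}S$ a *cell*. It is the one-to-one projection of the face of $K$ maximizing $\tau-\gamma\cdot x$. So $C$ is a pointed polyhedron whose vertices are corners and lie in $S$.

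Every feasible $x$ lies in a cell. Indeed, at the highest point of $K$ above $x$, some defining inequality with positive last coefficient is tight. Note that $x$ need not lie in $S$.

In the next three lemmas, we fix a cell $C$ with its $\gamma$, $\psi$ and $S$.

**Lemma 9.** *Let $x$ be feasible and $u\in S$. Then $u-x=h_1+\dots+h_m$ with all $h_i\in H$, such that $\psi(x+\sum_{i\in J}h_i)\ge\psi(x)$ for every index set $J$. If $x\in S$, all these points lie in $S$.*

*Proof.* Let $z,z'$ be solutions attaining $\Phi(x)$ and $\Phi(u)$. Write $z'-z=\sum_i\zeta_i$ as in $(*)$, and let $h_i$ be the $x$-part of $\zeta_i$. The solution $z'$ maximizes the linear function $\xi(x,y)=c\cdot y-\gamma\cdot x$ over all solutions. Since $z'-\zeta_i$ is a solution, $\xi(\zeta_i)\ge0$. Hence
$$\psi\Big(x+\sum_{i\in J}h_i\Big)\ge\xi\Big(z+\sum_{i\in J}\zeta_i\Big)\ge\xi(z)=\psi(x).\qquad\square$$

The next lemma lets us move in a prescribed direction without decreasing $\psi$, provided the cell has room.

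**Lemma 10.** *Let $x$ be feasible, $v\in\mathbb Z^k$, and $p\ge1$ an integer with $x+pRv\in C$. Then there are $\mu_1,\dots,\mu_p\in\{1,\dots,R\}$ such that $\psi(x+\sum_{i\in J}\mu_iv)\ge\psi(x)$ for every index set $J$.*

*Proof.* We first claim that a convex combination of $j+1$ points of $S$ is within distance $3jkg$ of $S$. This is clear for $j=0$. Otherwise write it as $(1-\theta)w+\theta u$, where $u\in S$ and, by induction, $w$ is within $3(j-1)kg$ of some $u'\in S$. Lemma 9 and Proposition 5 give a point of $S$ within $3kg$ of $(1-\theta)u'+\theta u$. This proves the claim.

By Carathéodory's theorem, some $u\in S$ is therefore within $3k^2g$ of $x+pRv$. Write $u-x=h_1+\dots+h_m$ as in Lemma 9, ordered as in Proposition 5. For $0\le j\le pR$, let $\sigma_j$ be the sum of the first $\lfloor jm/(pR)\rfloor$ vectors. Then
$$\|\sigma_j-jv\|\le3kg+3k^2g\le6k^2g .$$
So the integer vector $\sigma_j-jv$ takes at most $R$ values.

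For each $i=1,\dots,p$, two indices $j<j'$ in $\{(i-1)R,\dots,iR\}$ give the same value. The vectors between these two prefixes sum to $\mu_iv$, where $\mu_i=j'-j$. These $p$ groups of vectors are disjoint, so Lemma 9 applies to any union of them. □

In the directions where a point has no room, it is close to a corner. Put $\Lambda=3k^2g^2\Delta^2|H|$.

**Lemma 11.** *Let $x\in C\cap\mathbb Z^k$ and $\rho\ge1$. There are a vertex $u$ of $C$, linearly independent $v_1,\dots,v_r\in H$ with $r\ge0$, and $e\in\mathbb Z^k$ such that*
$$x\pm\rho v_i\in C\ \text{ for all } i,\qquad\|e\|\le\rho\Lambda,\qquad x\in u+e+\operatorname{span}(v_1,\dots,v_r).$$

*Proof.* For every $u\in S$ we can write
$$u-x=\sum_{h\in H}\lambda_hh\quad\text{with }\lambda_h\ge0\text{ and }x+\lambda_hh\in C.\tag{2}$$
To see this, express $x$ as a convex combination $\sum_j\pi_ju_j$ of points of $S$. Let $m_{jh}$ be the multiplicity of $h$ in the decomposition of $u-u_j$ from Lemma 9. Then $u_j+m_{jh}h\in S$, and $\lambda_h=\sum_j\pi_jm_{jh}$ works.

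Let $\rho'=k\Delta\rho$ and $D=\{h\in H:x+\rho'h\in C\}$. By convexity, $\lambda_h<\rho'$ in (2) whenever $h\notin D$. Let $V$ be the lineality space of $\operatorname{cone}(D)$. It is a face of this cone, so it is spanned by $D\cap V$. Choose a basis $v_1,\dots,v_r$ from $D\cap V$.

Clearly $x+\rho v_i\in C$. By Carathéodory's theorem and Cramer's rule, $-v_i=\sum_j\nu_jh_j$ with at most $k$ vectors $h_j\in D$ and $0\le\nu_j\le\Delta$. So $x-\rho v_i$ is a convex combination of $x$ and the points $x+\rho'h_j$, and it lies in $C$.

Since $V$ is a face, there is a vector $\xi$ with $\xi\cdot h=0$ on $D\cap V$ and $\xi\cdot h\le-1$ on $D\setminus V$. By Cramer's rule we may take $\|\xi\|\le\Delta$. With $E=|H|\rho'kg\Delta$, equation (2) gives, for every $u\in S$,
$$\xi\cdot(u-x)\le E-\sum_{h\in D\setminus V}\lambda_h .$$
Thus $\xi$ is bounded above on $C$ and attains its maximum at a vertex $u$. For this vertex the left side is nonnegative, so $\sum_{h\in D\setminus V}\lambda_h\le E$. Also $\sum_{h\notin D}\lambda_h\le E$.

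Hence $x-u$ is within $2gE$ of $V$. After rounding coordinates in the basis $v_1,\dots,v_r$, it is within $2gE+kg\le3gE=\rho\Lambda$ of an integer point of $V$. Let $e$ be the difference. □

We next count and list the corners. Here and in Lemma 13, an oracle call counts as one operation.

**Lemma 12.** *If the steps of $A$ have at most $p$ distinct images, then there are at most $(p+1)^k$ corners. The corners can be listed with $|H|^{O(1)}$ times polynomially many operations per corner.*

*Proof.* Let $u$ be a corner, and let $z$ be a solution with image $(u,\Phi(u))$. By $(*)$, the tangent cone of $K$ at this vertex is generated by $(0,-1)$ and the images $(h,w)$ of those steps $\zeta$ for which $z+\zeta$ is a solution.

Consider the nonempty set of all $\gamma\in\mathbb R^k$ for which $u$ is the only maximizer of $\Phi(x)-\gamma\cdot x$. It is defined by the inequalities $w<\gamma\cdot h$, over the images above with $h\ne0$. So it contains a region of the arrangement of all hyperplanes $\gamma\cdot h=w$ given by images of steps. Different corners give disjoint sets, and $p$ hyperplanes in $\mathbb R^k$ have at most $(p+1)^k$ regions. This proves the bound.

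Each generating image satisfies $w\le\Phi(u+h)-\Phi(u)$. The tangent cone is therefore also generated by
$$P_u=\{(0,-1)\}\cup\{(h,\Phi(u+h)-\Phi(u)):0\ne h\in H,\ u+h\text{ feasible}\},$$
which we compute with $|H|$ oracle calls.

The lexicographically smallest feasible point is a corner, and $k$ calls find it. The graph of vertices and bounded edges of $K$ is connected, and no bounded edge is vertical. It remains to follow the nonvertical edges at a known corner $u$.

For each $\pi=(h,w)\in P_u$ with $h\neq0$, use linear programming and scaling to seek an integer vector $\xi$ with $\xi\cdot\pi=0$ and $\xi\cdot\pi'\le-1$ for all $\pi'\in P_u$ that are not positive multiples of $\pi$. It exists exactly when $\pi$ points along an edge, and then this edge is the face maximizing $\xi$. Now maximize
$$\xi'=(kg^2+1)\,\xi+(h,0)$$
over $K$. The last entry of $\xi'$ is positive, so this takes one oracle call.

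If the edge is a ray, the maximum is infinite. Otherwise let $u'$ be the corner at its other end. Each $\pi'\in P_{u'}$ either has $\xi\cdot\pi'\le-1$ or is a negative multiple of $\pi$. In both cases $\xi'\cdot\pi'<0$, so the call returns $u'$. □

We can now reduce IQP to ILP.

**Lemma 13.** *Suppose that every boxed version of $\mathbf I$ has at most $N\ge1$ corners. Given $g\ge g(A)$ and an ILP oracle for $A$, we can solve $\mathbf I$ with $N(2kgL)^{O(k^2)}|\mathbf I|^{O(1)}$ operations. All oracle inputs have size polynomial in $|\mathbf I|+\log g$.*

*Proof.* Consider a boxed version, and suppose first that it has an optimum. Let $x^*\in\mathbb N^k$ be the lexicographically smallest maximizer of $q+\Phi$. Choose a cell $C\ni x^*$ with its $\gamma$, $\psi$ and $S$, so that $q(x)+\Phi(x)=q(x)+\gamma\cdot x+\psi(x)$. Let $Q$ be the Hessian of $q$. It is integral, and $|h^{\top}Qh'|\le\beta:=2k^2g^2L$ for all $h,h'\in H$.

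*Directions with room.* Let $w\neq0$ be an integer vector with $x^*\pm Rw\in C$. Put $\delta=(\nabla q(x^*)+\gamma)\cdot w$ and $\omega=\frac12w^\top Qw$. Lemma 10 with $p=1$ gives $\mu,\mu'\in\{1,\dots,R\}$ such that $\psi$ is at least $\psi(x^*)$ at both $x^*+\mu w$ and $x^*-\mu'w$. By optimality,
$$\mu\delta+\mu^2\omega\le0\quad\text{and}\quad-\mu'\delta+\mu'^2\omega\le0 .$$
Thus $\mu'\omega\le\delta\le-\mu\omega$. If $\omega=0$, then $\delta=0$ and both points are optimal. One of them is lexicographically smaller than $x^*$, a contradiction. Therefore
$$\omega\ne0\quad\text{and}\quad|\delta|\le R|\omega|.\tag{3}$$

*Locating $x^*$.* Apply Lemma 11 to $x^*$ with $\rho=kR(k\beta)^k$, obtaining $u$, $e$ and $v_1,\dots,v_r$. We claim that the matrix $(v_i^\top Qv_j)_{i,j}$ is nonsingular. Otherwise it has a nonzero integer kernel vector $\theta$ with $\|\theta\|\le(k\beta)^k$. Then $w=\sum_i\theta_iv_i$ is nonzero, satisfies $x^*\pm Rw\in C$ by convexity, and has $w^\top Qw=0$. This contradicts (3).

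Consequently, $x^*$ is determined within $u+e+\operatorname{span}(v_1,\dots,v_r)$ by the $r$ integers $\nabla q(x^*)\cdot v_i$. By (3), the $i$-th of these is within $R\beta$ of $-\gamma\cdot v_i$.

The numbers $\gamma\cdot v_i$ can be recovered near $u$. By Lemma 9, the vectors $h\in H$ with $u+h\in S$ span the linear space parallel to $C$, which contains every $v_i$. Choose a basis $h_1,\dots,h_{r'}$ among them. The equations $\gamma\cdot h_j=\Phi(u+h_j)-\Phi(u)$ then determine each $\gamma\cdot v_i$.

*The algorithm.* List the corners by Lemma 12. Try all choices of $u$, of the vectors $v_i$ and $h_j$, of $e$, and of the $r$ integers. Discard a choice if the linear algebra above does not produce a unique integer point. At every point produced, evaluate $q+\Phi$ with the oracle, and keep the best solution. The number of choices is at most
$$N\,(|H|+1)^{2k}\,(2\rho\Lambda+1)^k\,(2R\beta+1)^k=N(2kgL)^{O(k^2)}.$$
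Corners have polynomial size, and hence so do all numbers computed from them. The points tried include all corners, and they include $x^*$ if an optimum exists.

*Unboundedness.* Run this procedure on a version with $B=\infty$, and let $v$ be the best value found. Since values are integers, either $v$ is optimal or the version is unbounded. In the latter case, Proposition 2 gives a computable bound $B$ of polynomial length within which some solution has value at least $v+1$. Run the procedure again with this $B$. The new version has an optimum if it is feasible, so the second run exceeds $v$ exactly in the unbounded case. Doing this for all $2^k$ sign patterns solves $\mathbf I$. □

To bound the number of corners in terms of $t$, we use the treedepth directly.

**Lemma 14.** *Given $a$, $d$ and a finite set $B_0\subseteq\mathbb Z$ containing $0$, one can compute a set $W$ of at most $G^{O(1)}|B_0|^{2^d}$ integers with the following property. Suppose an ILP has absolute matrix entries at most $a$, primal treedepth at most $d$, and right-hand sides in $B_0$. If it has an optimal solution, then it has one with all entries in $W$. For fixed $a,d$, the computation takes polynomial time.*

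*Proof.* Put $a_0=a$ and define
$$a_{j+1}=2a_j^2,\qquad B_{j+1}=\{\lambda\beta+\lambda'\beta':\beta,\beta'\in B_j,\ \lambda,\lambda'\in\mathbb Z\cap[-a_j,a_j]\}.$$
Then $2a_j=(2a)^{2^j}$ and $|B_{j+1}|\le(2a_j+1)^2|B_j|^2$. Hence $|B_d|\le(2a)^{d2^{d+1}}|B_0|^{2^d}$. Let $W$ consist of all integers within distance $G$ of a fraction $\beta/\lambda$ with $\beta\in B_d$, $\lambda\in\mathbb Z$ and $1\le|\lambda|\le a_d$. It has the stated size.

Take an ILP as in the statement that has an optimum. Its relaxation is optimal on some minimal face, which is an affine space defined by tight constraints. Add equations $z_j=0$ until a single point $\bar z$ remains. By Proposition 4(3), it suffices to show that each coordinate $\bar z_i$ is one of the fractions above.

Fix $i$ and a forest witnessing the treedepth. We eliminate all variables except $z_i$ from the equations, one level per round, starting with the deepest. We maintain that the variables of each equation, apart from $z_i$, lie on one root-to-leaf path.

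For each variable $v\ne z_i$ on the current level that occurs in the equations, choose one equation containing it. Use that equation to cancel $v$ from the others by cross-multiplication, and then discard it. All these equations involve only $v$, its ancestors and $z_i$, so the invariant is preserved. The new system describes the projection of the old solution set.

Each equation changes at most once per round. After $j$ rounds, its coefficients are therefore at most $a_j$ in absolute value, and its right-hand side lies in $B_j$. After $d$ rounds only $z_i$ remains. Its value is determined, so some equation reads $\lambda z_i=\beta$ with $\lambda\ne0$. □

*Proof of Theorem 8.* By Proposition 4, we may apply Lemma 13 with $g=G$, and each oracle call takes time $G^{O(1)}|\mathbf I|^{O(1)}$. It remains to bound $N$.

The image of a step depends on only $k+s$ of its entries. Lemma 12 thus gives $N\le((2G+1)^{k+s}+1)^k=G^{O(k^2+ks)}$.

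For the second bound, note that a boxed version has at most $t+2$ distinct right-hand sides, including $0$. For each corner $u$, a linear function exposing the vertex $(u,\Phi(u))$ gives an ILP over this version whose optimal solutions all have $x$-part $u$. Lemma 14 implies $u\in W^k$. Hence $N\le G^{O(k)}(t+2)^{k2^d}\le G^{O(k)}t^{k2^d}$. □

Lemma 13 applies to other matrices as well. The *dual treedepth* is the treedepth of the graph that joins two constraints if they share a variable. In the second case below, every variable may occur in quadratic terms.

**Corollary 15.** IQP *with arbitrary right-hand sides is fixed-parameter tractable:*

1. *parameterized by $k,L,s$, if $A$ is totally unimodular;*
2. *parameterized by $a$, $L$, the dual treedepth, the rank $r$ of the Hessian of the objective, and the number $t'$ of distinct linear objective coefficients.*

*Proof.* In the first case $g(A)=1$ (Onn 2010), and linear programming provides the oracle. Apply Lemmas 12 and 13 with $p=3^{k+s}$.

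In the second case, a row of the Hessian is determined by its entries in $r$ basic columns. So there are at most $(4L+1)^r$ distinct rows. Group together variables with the same nonzero row, and introduce a new variable for the sum of each group. By symmetry of the Hessian, the quadratic part is a form in these $k\le(4L+1)^r$ new variables, with integer coefficients bounded by $L$. Their defining constraints raise the dual treedepth by at most $2k$.

For bounded entries and dual treedepth, ILP is fixed-parameter tractable and steps have $\ell_1$-norm at most a computable function $G'$ of these two parameters (Eisenbrand et al. 2019). Hence the steps have at most $(2G'+1)^k(2t'+1)^{G'}$ images, and Lemmas 12 and 13 apply. □

## Arbitrary Objective Coefficients

The running time in Theorem 8 is polynomial in $L$ for fixed $k$, but not in $\log L$. We remove this limitation when the other parameters are constant.

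**Theorem 16.** *For all fixed $a,d,k$,* IQP *can be solved in polynomial time, with arbitrary right-hand sides and objective coefficients in binary.*

We split each cell into boundedly many parts on which $\Phi$ is affine. Closely related periodicity results are due to Cslovjecsek et al. (2024), Ligthart (2026), and Koutecký, Lassota, and Ligthart (2026). We derive the form we need from Lemma 10.

Fix a cell $C$. By Lemma 9, its tangent cone at each vertex is generated by vectors of $H$. Since $H$ contains the unit vectors, such a cone can be described by inequalities whose normals are each orthogonal to $k-1$ independent vectors of $H$. By Cramer's rule, the normals can be chosen integral and of norm at most $\Delta$.

A pointed polyhedron is the intersection of its translated tangent cones at the vertices. Hence $C=\{x:Ux\le b'\}$, where the rows of $U$ are all nonzero integer vectors of norm at most $\Delta$ that are bounded above on $C$, and $b'$ lists their integer maxima.

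Let $\Gamma\ge1$ bound $\|Uv\|$ over the steps $v$ of all possible matrices $U$. It depends only on $k$ and $g$. Put $M=R!$ and $T=R^2M\Gamma$. The *type* of $x\in C\cap\mathbb Z^k$ consists of $x\bmod M$ and the slack vector $b'-Ux$ with its entries capped at $T$.

**Lemma 17.** *On the points of any one type, $\psi$ is constant, possibly $-\infty$.*

*Proof.* Let $x,x'$ have the same type, with $x$ feasible. By symmetry it suffices to show $\psi(x')\ge\psi(x)$. Write $(x'-x)/M$ as a sum of steps $v_j\sqsubseteq(x'-x)/M$ of $U$, and let $x_j=x+M(v_1+\dots+v_j)$.

A row of $U$ with equal slack at $x$ and $x'$ vanishes on every $v_j$. Any other row has slack at least $T$ at both points, and hence at every $x_j$. Therefore $x_{j-1}+R^2Mv_j\in C$.

Assume inductively that $x_{j-1}$ is feasible, and apply Lemma 10 with $p=RM$. Some value $\mu$ occurs at least $M$ times among $\mu_1,\dots,\mu_p$. Selecting $M/\mu$ of its occurrences gives $\psi(x_j)\ge\psi(x_{j-1})$. □

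*Proof of Theorem 16.* Let $g=G$, and treat each of the $2^k$ boxed versions with $B=\infty$. By the proof of Theorem 8 there are polynomially many corners. Lemma 12 lists them together with generators of their tangent cones. The dimension is fixed, so we obtain an inequality description of $K$ in polynomial time. Its inequalities with positive last coefficient give polynomially many cells covering all feasible points. For each cell, compute $U$ and $b'$ by linear programming.

Each cell has constantly many types. After the substitution $x=r+M\tilde x$, where $r$ is the residue, the points of a type are the integer points of a polyhedron in $\mathbb R^k$. Find one such point by Proposition 3 and evaluate $\psi$ there. Discard the type if it is empty or the value is $-\infty$.

On each remaining type, Lemma 17 shows that $q+\Phi$ equals $q(x)+\gamma\cdot x$ plus a known constant. Maximize this by Proposition 3. If any of these problems is unbounded, so is $\mathbf I$. Otherwise the best point found extends to an optimal solution by one oracle call. □

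## Hybrid Restrictions

Eiben et al. (2019) also allow large coefficients on variables with small domains. Call a set $Z$ of variables an *$h$-split*, for an integer $h\ge1$, if:

- the bounds in the instance confine each variable of $Z$ to $[-h,h]$; and
- every other variable has absolute coefficients at most $h$ in the constraints and the quadratic terms.

If their hybrid bound $\operatorname{hyb}(\mathbf I)$ is at most $h$, then the variables confined to $[-h,h]$ form an $h$-split.

A *block* is a component of the mixed primal graph minus $Z$. The *torso* is the graph on $Z$ that joins two variables if they are adjacent in the mixed primal graph or have neighbors in a common block.

**Theorem 18.** *Given an $h$-split,* IQP *is fixed-parameter tractable parameterized by $h$, the treewidth $w$ of the torso, the largest primal treedepth of a block, and the largest number of objective variables in a block.*

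In the hybrid primal graph of Eiben et al., the blocks are cliques and the torso is a subgraph. Their Theorem 13 is thus covered by the case of blocks of bounded size.

*Proof.* The neighbors of a block form a clique of the torso, so there are at most $w+1$ of them. For each assignment to these neighbors, consider the constraints and objective terms that meet the block. They form an instance with $a,d,k,L,s$ bounded by the parameters. Its right-hand sides and linear coefficients may be large, which Theorem 8 permits. Solve it and record its value, using $-\infty$ for infeasibility and $+\infty$ for unboundedness.

Treat each remaining constraint as a function with values $0$ and $-\infty$, and each remaining term as a function of its variables. We must now maximize a sum of functions on cliques of the torso, where $-\infty$ absorbs every other value. Each clique lies in a bag of any tree-decomposition. The usual dynamic program, with $(2h+1)^{w+1}$ states per bag, finds the maximum and an assignment attaining it. □

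We finish with the second question of Eiben et al. For IQP it is answered by Theorem 6, whose instances have hybrid bound $1$. For ILP, the primal and mixed primal graphs coincide.

**Theorem 19.** ILP *parameterized by $d$ and $\operatorname{hyb}(\mathbf I)$ is in XP. Its feasibility problem is W[1]-hard parameterized by $d$, even if $\operatorname{hyb}(\mathbf I)=1$.*

*Proof.* Let $Z$ be an $h$-split with $h=\max(1,\operatorname{hyb}(\mathbf I))$. Let $B_0$ contain $0$ and every right-hand side that can arise from a constraint by substituting values in $[-h,h]$ for its variables in $Z$. A constraint has at most $d$ variables, so $|B_0|\le1+|\mathbf I|(2h+1)^d$. Compute $W$ by Lemma 14 with $a=h$.

If an optimum exists, fix its values on $Z$ and apply Lemma 14 to the other variables. This shows that some optimum has all entries in $W\cup\{-h,\dots,h\}$. Dynamic programming on the treedepth forest finds the best such solution in time $(|W|+2h+1)^d|\mathbf I|^{O(1)}$. With the zero objective, the same argument decides feasibility. A feasible ILP is unbounded exactly when its relaxation is.

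For hardness, take an instance of $\kappa$-CLIQUE on vertices $1,\dots,m$, and create variables $x_1,\dots,x_\kappa\in[1,m]$. For all $i<j$ and all ordered pairs $(u,v)$ that are not edges, including $u=v$, add four fresh binary variables with $y_1+y_2+y_3+y_4\le3$ and
$$x_i\le u-1+my_1,\quad x_i\ge u+1-my_2,\quad x_j\le v-1+my_3,\quad x_j\ge v+1-my_4 .$$
These can be satisfied exactly when $(x_i,x_j)\ne(u,v)$. So the instance is feasible exactly when there is a $\kappa$-clique. Every variable is binary or has only coefficients $\pm1$, and $d\le\kappa+4$. □

## Concluding Notes

For small primal treedepth, small matrix entries and few quadratic variables, IQP is polynomial-time solvable. When the quadratic coefficients are also small, either few linear terms or few distinct right-hand sides give fixed-parameter tractability. We have not shown that the parameter $L$ is necessary in Theorem 8, nor that its exponents are optimal. Two further questions seem natural:

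1. Can the exponent $k2^d$ of $t$ be replaced by a polynomial in $k$ and $d$?
2. For fixed $a,d,k$ and bounded quadratic coefficients in $q$, does the problem remain polynomial when $c\cdot y$ is replaced by a separable concave quadratic function of $y$?
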